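\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Levy}{L\'evy}
\newcommand{\LK}{L\'evy-Khintchine}
\newcommand{\MinSampler}{\textsf{L\'evy-Min-Sampler}}
\newcommand{\Descent}{\textsf{L\'evy-Descent}}

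\title{A \LK{} Dichotomy for Exact Sampling\\ from Incremental Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\x\in\N^n$ be built by a stream of at most $n$ unit increments, and fix a
nonzero weight function $G:\N\to\R_+$ with $G(0)=0$. An \emph{exact $G$-sampler}
never fails and returns each index $v$ with probability
\[
G(\x(v))\Big/\sum_{u\in[n]}G(\x(u)).
\]
Pettie and Wang gave $O(\log n)$-bit exact samplers for the Laplace exponents of
subordinators and conjectured that no other function has one. We determine which
functions can be sampled exactly with polylogarithmic space and passes. We assume
a random oracle, measure space by the worst-case memory kept between updates, and
do not bound running time.
\begin{itemize}
\item If $G$ is not the \emph{characteristic} exponent of a symmetric \Levy{}
process, then exact sampling in $p$ passes takes $\Omega(n/p)$ bits. If it is one,
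and $G(z)\geq 1/\poly(z)$ for $z\geq1$, then $O(\log n)$ passes and $O(\log n)$
bits suffice.
\item One pass and $\polylog(n)$ bits suffice for every characteristic exponent
that is within a polylogarithmic factor of a concave function. One pass and
$O(\log n)$ bits suffice for $z+(z\bmod 2)/8$, so the conjecture is false as stated.
\item The conjecture is true for exact samplers that must ignore repeated
deliveries of an update. In that model Laplace exponents take one pass and
$O(\log n)$ bits, and every other function takes $\Omega(n/p)$ bits.
\end{itemize}
\end{abstract}

\section{Introduction}

Two classical streaming algorithms make no error at all. Reservoir
sampling~\cite{Vit} picks a key in proportion to its count, and
min-hashing~\cite{Coh} picks a uniformly random key among those present. Given a
random oracle, both use $O(\log n)$ bits, always return an answer, and have
precisely the intended distribution. Most later samplers give up one of these
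guarantees in return for more general weights. This paper asks when that
sacrifice is necessary.

\begin{definition}[incremental and labeled streams]
An \emph{incremental stream} is a sequence of at most $n$ keys from $[n]$, and
$\x(v)$ is the number of occurrences of $v$.\footnote{Streams of polynomial length
are covered by enlarging $n$.} A \emph{labeled stream} is a sequence of at most $n$
pairs $(v,j)\in[n]^2$, and $\x(v)$ is the number of \emph{distinct} labels $j$ that
occur with $v$. Streams are incremental unless we say otherwise.
\end{definition}

Labeled streams describe systems in which an update may be delivered more than
once. They also describe tasks such as sampling a host according to the number of
different hosts it has contacted.

An algorithm with $p$ \emph{passes} and $S$ \emph{bits} has free access to a random
oracle. For every value of the oracle it is a deterministic machine with at most
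$2^S$ states, which reads the stream $p$ times and whose final state determines its
output. The computation performed within a single transition is not charged.
Throughout, $G:\N\to\R_+$ satisfies $G(0)=0$ and is not identically zero, and
$G(\x)=\sum_v G(\x(v))$.

\begin{problem}[exact $G$-sampling]\label{prob:exact}
On every stream with $G(\x)>0$, return each key $v$ with probability
$P_v(\x)=G(\x(v))/G(\x)$.
\end{problem}

We call a sampler \emph{$\gamma$-accurate} if it returns each $v$ with probability
$P_v(\x)\pm\gamma$. This includes any sampler that fails with probability at most
$\gamma$ and has the right distribution when it succeeds. Three lines of earlier
work bear on Problem~\ref{prob:exact}.

\begin{description}
\item[Samplers that err or fail.] Monemizadeh and Woodruff~\cite{MW} gave
approximate samplers for $G(z)=z^\alpha$, $\alpha\leq2$, in polylogarithmic space,
and Jayaram and Woodruff~\cite{JW} reduced the error to $1/\poly(n)$. Cohen and
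Geri~\cite{CG} gave approximate samplers for concave weights. Jayaram, Woodruff,
and Zhou~\cite{JWZ} introduced \emph{truly perfect} samplers, which may fail but are
otherwise exact. They built such samplers for many weights in incremental streams,
and proved that in streams with deletions an additive error $\gamma$ costs
$\Omega(\min\{n,\log\gamma^{-1}\})$ bits.

\item[Exact samplers.] Pettie and Wang~\cite{PWsoda,PW} solved
Problem~\ref{prob:exact} in one pass and $O(\log n)$ bits whenever $G$ is the Laplace
exponent of a subordinator. Their \emph{Sampling Conjecture}
\cite[Conjecture~2]{PW} asserts that only these functions have $O(\log n)$-bit
samplers.

\item[Characterizations.] For approximating $G(\x)$, there are zero-one laws
covering monotone functions~\cite{BO} and nearly all others~\cite{BCWY}. Pettie and
Wang~\cite{PW} and Wang~\cite{Wang} showed how to approximate $G(\x)$ when $G$ is a
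characteristic exponent, but other functions can be approximated too. For norms,
Andoni, Krauthgamer, and Razenshteyn~\cite{AKR} turn a sketch into an embedding,
whose distortion grows with the size of the sketch.
\end{description}

\subsection{From Samplers Back to \Levy{} Processes}

Pettie and Wang construct an algorithm from a \Levy{} process. We go in the
opposite direction:
\begin{center}
\emph{an exact $G$-sampler of sublinear size exists only if $G$ is the exponent of
a \Levy{} process.}
\end{center}
The reason lies in the denominator of $P_v$. Suppose a stream contains one fixed
key of weight $g$, together with $\ell$ other keys whose counts are independent with
law $(f_z)_{z\in\N}$. The fixed key is returned with probability
\begin{equation}\label{eq:idea}
\E\,\frac{g}{g+\sum_{v\leq\ell}G(\x(v))}
=\int_0^\infty ge^{-gt}\,\Phi(t)^\ell\,dt,
\qquad \Phi(t)=\sum_z f_z\,e^{-tG(z)}.
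\end{equation}
This identity is algebraic, so it remains true if some $f_z$ are negative. We show
that its left side is at most $2^{O(pS)}$ whenever the polynomial
$\sum_zf_z\zeta^z$ is bounded by $1$ on the unit circle. If $pS=o(\ell)$, it follows
that $\Phi(t)\leq1$ for every such polynomial and every $t$. This forces $e^{-tG}$
to be positive definite for every $t$, so $G$ is a characteristic exponent.

The converse also begins with the denominator. When $G$ is a characteristic
exponent that is not too small, $1/G(\x)$ has a Fourier expansion of polynomial
total weight. One modular counter then gives a bounded, unbiased, \emph{signed}
estimate of $P_v(\x)$. We use such estimates to cancel the error of a nearly
correct sampler.

\subsection{New Results}

We say that $G$ is a \emph{characteristic exponent} if some symmetric real \Levy{}
process $(X_t)$ has $\E e^{izX_t}=e^{-tG(z)}$ for all $z\in\N$. It is a
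\emph{Laplace exponent} if some subordinator, possibly killed, has
$\E e^{-zX_t}=e^{-tG(z)}$ for all $z\in\N$. Constants in our lower bounds depend on
$G$, and $\polylog(z)$ means $C\log^C(2z)$ for a constant $C$.

\begin{theorem}[dichotomy, Sections~\ref{sec:lower} and~\ref{sec:descent}]
\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] If $G$ is not a characteristic exponent, every $\gamma$-accurate
$G$-sampler has $pS\geq\Omega(\min\{n,\log\gamma^{-1}\})-O(1)$. In particular,
every exact sampler has $pS=\Omega(n)$.
\item[(ii)] Let $N\geq\max\{n,10\}$ be an integer. If $G$ is a characteristic
exponent and $G(z)\geq G(1)/N$ for all $z\in[n]$, then $G$ has an exact sampler with
$O(\log N)$ passes and $O(\log N)$ bits.
\end{enumerate}
Moreover, $G$ has an exact sampler with $\polylog(n)$ passes and bits if and only if
it is a characteristic exponent and $G(z)\geq2^{-\polylog(z)}$ for all $z\geq1$.
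\end{theorem}

Thus exact sampling is governed by the class that~\cite{PW} associates with
\emph{turnstile estimation}. Membership in this class is required exactly, with no
allowance for distortion, as the following example shows.

\begin{example}[the 0-1-$a$ problem]\label{ex:01a}
For $a>0$, let $G_a(1)=1$ and $G_a(z)=a$ for $z\geq2$. The case $a=5$ appears
in~\cite{PW} as a function whose moment is easy to estimate but which has no \LK{}
representation. We have
\[
G_a(z)=\frac1\pi\int_0^\pi(1-\cos z\theta)\,\bigl(a+2(a-1)\cos\theta\bigr)\,d\theta .
\]
The representing measure is unique (Section~\ref{sec:prelim}), so $G_a$ is a
characteristic exponent if and only if $2/3\leq a\leq2$. Exact sampling therefore
takes polylogarithmic space at $a=2$ and linear space at $a=2.001$.
For every $a$, rejection sampling from min-hash samples is $\gamma$-accurate with
$O(\log\gamma^{-1}\log n)$ bits. So Theorem~\ref{thm:main}(i) is tight here up to a
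factor $\log n$.
\end{example}

For functions of at most linear growth, we also determine when one pass is enough.

\begin{theorem}[one pass, Section~\ref{sec:onepass}]\label{thm:onepass}\leavevmode
\begin{enumerate}
\item[(i)] Let $G$ be a characteristic exponent such that
\begin{equation}\label{eq:concave}
G(z)\leq R\cdot\max\{1,z/z'\}\,G(z')\qquad\text{for all }z,z'\in[n].
\end{equation}
Then $G$ has a one-pass exact sampler with $O(R^2\log^6n)$ bits.
\item[(ii)] Suppose $G(z)\leq\polylog(z)\,(z/z')\,G(z')$ for all $1\leq z'\leq z$.
Then $G$ has a one-pass exact sampler with $\polylog(n)$ bits if and only if it is
a characteristic exponent and $G(z')\leq\polylog(z)\,G(z)$ for all
$1\leq z'\leq z$.
\end{enumerate}
\end{theorem}

Condition~\eqref{eq:concave} holds whenever $B\leq G\leq RB$ for a concave $B$.
Part (i) applies with $R=1$ to every concave $G$, including the caps $\min\{z,c\}$.

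The next two theorems settle the Sampling Conjecture for exact samplers, which is
how the sampling problem is posed in~\cite[Problem~3]{PW}. It fails for incremental
streams and holds for labeled streams.

\begin{theorem}[counterexample, Section~\ref{sec:counter}]\label{thm:counter}
The function $G(z)=z+(z\bmod2)/8$ is not a Laplace exponent, but it has a one-pass
exact sampler with $O(\log n)$ bits.
\end{theorem}

\begin{theorem}[labeled streams, Section~\ref{sec:labeled}]\label{thm:labeled}
If $G$ is a Laplace exponent, it has a one-pass exact sampler for labeled streams
with $O(\log n)$ bits. Otherwise every $\gamma$-accurate $G$-sampler for labeled
streams has $pS\geq\Omega(\min\{n,\log\gamma^{-1}\})-O(1)$.
\end{theorem}

The algorithm in Theorem~\ref{thm:labeled} is the \MinSampler{} of Pettie and Wang;
our contribution is the lower bound. Table~\ref{tab:examples} lists some
consequences of these theorems.

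\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\textsf{Weight function} & \textsf{Incremental streams} & \textsf{Labeled streams}\\
\hline\hline
$z^\alpha$ for $0<\alpha\leq1$; $\log(1+z)$ & one pass, $O(\log n)$ bits~\cite{PW}
 & one pass, $O(\log n)$ bits\\
$\min\{z,c\}$ for an integer $c\geq2$ & one pass, $\polylog(n)$ bits & $pS=\Omega(n)$\\
$G_a$ for $a\in[2/3,2]\setminus\{1\}$ & one pass, $\polylog(n)$ bits & $pS=\Omega(n)$\\
$z^\alpha$ for $1<\alpha\leq2$ & $O(\log n)$ passes and bits & $pS=\Omega(n)$\\
$G_a$ for $a\notin[2/3,2]$; $z^\alpha$ for $\alpha>2$ & $pS=\Omega(n)$ & $pS=\Omega(n)$\\
\hline
\end{tabular}
\caption{The cost of exact sampling.}\label{tab:examples}
\end{table}

\begin{remark}
The lower bounds concern worst-case space, and not expected space. They exceed
$O(\log n)$ as soon as $\gamma=n^{-\omega(1)}$, but give nothing beyond
$\Omega(\log n)$ when an error of $1/\poly(n)$ is allowed, as it is in the version of
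the conjecture stated in~\cite{PWsoda}.
\end{remark}

\subsection{Organization}

Section~\ref{sec:prelim} describes the two classes of exponents on the integers.
Section~\ref{sec:lower} proves the multi-pass lower bounds and
Theorem~\ref{thm:labeled}. Section~\ref{sec:descent} develops the error cancellation
method and completes Theorem~\ref{thm:main}. Section~\ref{sec:onepass} treats
one-pass samplers, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries: \Levy{} Exponents on the Integers}\label{sec:prelim}

The material in this section is classical; see Feller~\cite{Fel} and
Sato~\cite{Sato}.

\subsection{Characteristic Exponents}

By the \LK{} theorem, the characteristic exponents are the functions
$Az^2+\int_0^\infty(1-\cos z\theta)\,\nu(d\theta)$, where $A\geq0$ and $\nu$ is a
positive measure with $\int\min\{\theta^2,1\}\,\nu(d\theta)<\infty$. Define
\[
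F_z(\theta)=\Bigl|\sum_{j=0}^{z-1}e^{ij\theta}\Bigr|^2
=\frac{1-\cos z\theta}{1-\cos\theta},\qquad F_z(0)=z^2 .
\]
The first expression shows that for $z\geq1$,
\begin{equation}\label{eq:fejer}
F_z\leq z^2,\qquad |F_z'|\leq z^3,\qquad
\bigl|\sqrt{F_z}-\sqrt{F_{z-1}}\bigr|\leq1\leq\sqrt{F_z}+\sqrt{F_{z-1}}.
\end{equation}

\begin{lemma}\label{lem:char}
The following are equivalent.
\begin{enumerate}
\item[(a)] $G$ is a characteristic exponent.
\item[(b)] For every $t>0$, the function $z\mapsto e^{-tG(|z|)}$ is positive
definite on $\Z$.
\item[(c)] $G(z)=\int_{[0,\pi]}F_z(\theta)\,\sigma(d\theta)$ for a finite positive
measure $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Characteristic functions are positive definite, so (a) implies (b). Given (b),
Herglotz's theorem provides probability measures $\mu_t$ on $[0,\pi]$ with
$e^{-tG(z)}=\int\cos z\theta\,\mu_t(d\theta)$. Put
$\sigma_t=t^{-1}(1-\cos\theta)\mu_t$. Then $\int F_z\,d\sigma_t=(1-e^{-tG(z)})/t$, and
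$\sigma_t$ has mass at most $G(1)$. Any weak limit point as $t\to0$ satisfies (c).
Given (c), take $A=\sigma(\{0\})$ and $\nu=\sigma/(1-\cos\theta)$ on $(0,\pi]$.
\end{proof}

The $F_z$ span the cosine polynomials, so $\sigma$ is unique even among signed
measures. Its mass is $G(1)$, which is therefore positive. \emph{From now on we
scale characteristic exponents so that $G(1)=1$.} By~\eqref{eq:fejer} and
Minkowski's inequality,
\begin{equation}\label{eq:growth}
G(z)\leq z^2,\qquad \sqrt{G(z)}+\sqrt{G(z-1)}\geq1\qquad(z\geq1).
\end{equation}

\subsection{Laplace Exponents}

The Laplace exponents are the functions
$c\ind{z>0}+dz+\int_0^\infty(1-e^{-rz})\,\nu(dr)$, where $c,d\geq0$ and $\nu$ is a
positive measure with $\int\min\{r,1\}\,\nu(dr)<\infty$. Write
$\Delta G(z)=G(z+1)-G(z)$.

\begin{lemma}\label{lem:laplace}
If $(-1)^{j-1}\Delta^jG(z)\geq0$ for all $j\geq1$ and $z\geq0$, then $G$ is a Laplace
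exponent.
\end{lemma}
\begin{proof}
By Hausdorff's moment theorem, $\Delta G(z)=\int_{[0,1]}s^z\mu(ds)$ for a finite
positive measure $\mu$. Summing over $z$ gives
$G(z)=\mu(\{0\})\ind{z>0}+\mu(\{1\})z+\int_{(0,1)}\frac{1-s^z}{1-s}\,\mu(ds)$.
Now substitute $s=e^{-r}$.
\end{proof}

Every Laplace exponent is concave. Every concave $G$ is a characteristic exponent,
since $e^{-tG}$ is then convex and non-increasing, and P\'olya's criterion gives
Lemma~\ref{lem:char}(b).

\section{Lower Bounds}\label{sec:lower}

\subsection{Sequential Witnesses}

We use the generalized discrepancy method~\cite{LS}: we find complex weights on
streams that have small total on every combinatorial box but correlate strongly with
$P_v$. As in~\cite{LSS}, an operator factorization makes the bound on boxes survive
tensor powers. Factorizations of the kind we use also describe quantum query
algorithms~\cite{ABP}.

Let $\mathcal{A}$ be a finite set of \emph{pieces}, each a list of updates to a single
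key. For $a=(a_1,\ldots,a_k)\in\mathcal{A}^k$, let $|a|$ be the count of a key that
receives all $k$ pieces.

\begin{definition}[witness]
A function $W:\mathcal{A}^k\to\CC$ is \emph{sequential} if
\[
W(a)=\alpha^*E_1(a_1)\,U_1\,E_2(a_2)\cdots U_{k-1}\,E_k(a_k)\,\beta,
\]
where $\alpha,\beta$ are unit vectors, the $U_i$ are unitary, and for each $i$ the
operators $(E_i(b))_{b\in\mathcal{A}}$ are orthogonal projections with mutually
orthogonal ranges. It is a \emph{witness against $G$} if, in addition,
\[
\Phi(t)=\sum_{a\in\mathcal{A}^k}W(a)\,e^{-tG(|a|)}
\]
is real for all $t>0$ and exceeds $1$ for some $t>0$.
\end{definition}

\begin{lemma}\label{lem:witness}
In either stream model, if there is a witness against $G$, then every
$\gamma$-accurate $G$-sampler has $pS\geq\Omega(\min\{n,\log\gamma^{-1}\})-O(1)$.
\end{lemma}
\begin{proof}
We may assume $n$ is large. Fix $z_0$ with $g=G(z_0)>0$. Let $\ell$ be the largest
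even integer with $\ell\leq c_0n$ and $\gamma|\mathcal{A}|^{k\ell}\leq1$, where the
constant $c_0>0$ is small enough for the following streams to be legal.

An input $A=(A_1,\ldots,A_k)$, with each $A_i\in\mathcal{A}^\ell$, defines a stream
of $k$ blocks. Block $i$ gives the piece $A_{iv}$ to key $v$, for each $v\leq\ell$.
The first block also raises the count of key $\ell+1$ to $z_0$. Give $A$ the weight
\[
\mathbf{W}(A)=\prod_{v\leq\ell}W(A_{1v},\ldots,A_{kv})
=(\alpha^{\otimes\ell})^*\,\mathbf{E}_1(A_1)\,U_1^{\otimes\ell}\cdots
U_{k-1}^{\otimes\ell}\,\mathbf{E}_k(A_k)\,\beta^{\otimes\ell},
\]
where $\mathbf{E}_i(A_i)=\bigotimes_vE_i(A_{iv})$. For each $i$ these projections
have mutually orthogonal ranges, so the sum of any set of them is a projection. Hence
for every box $\mathcal{R}=\mathcal{R}_1\times\cdots\times\mathcal{R}_k$,
\begin{equation}\label{eq:box}
\Bigl|\sum_{A\in\mathcal{R}}\mathbf{W}(A)\Bigr|\leq1 .
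\end{equation}

Fix the oracle, and record the state at the end of each block in each pass. The
record determines the output, and the inputs with a given record form a box. There
are at most $2^{kpS}$ records. Applying~\eqref{eq:box} and then averaging over the
oracle,
\[
\Bigl|\sum_A\mathbf{W}(A)\,\pr(\text{the output on $A$ is }\ell+1)\Bigr|\leq2^{kpS}.
\]
Since $|\mathbf{W}(A)|\leq1$, replacing each probability by $P_{\ell+1}$ changes the
sum by at most $\gamma|\mathcal{A}|^{k\ell}\leq1$. The identity
$g/(g+y)=\int_0^\infty ge^{-gt}e^{-yt}\,dt$ now gives
\[
2^{kpS}+1\;\geq\;\Bigl|\int_0^\infty ge^{-gt}\,\Phi(t)^\ell\,dt\Bigr| .
\]
The integrand is non-negative, because $\Phi$ is real and $\ell$ is even. By
continuity, $\Phi\geq1+\delta$ on some interval, for some $\delta>0$. So the integral
is $\Omega((1+\delta)^\ell)$, and $pS\geq\Omega(\ell)-O(1)$.
\end{proof}

\subsection{Incremental Streams}

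The next lemma is the basic factorization of quantum signal processing; see
Haah~\cite{Haah} and Motlagh and Wiebe~\cite[Corollary~5]{MoW}. We include the short
proof.

\begin{lemma}\label{lem:qsp}
Let $f$ be a polynomial of degree at most $k$ with $|f|\leq1$ on the unit circle.
There are unit vectors $\alpha,\beta\in\CC^2$ and orthogonal projections
$\Pi_1,\ldots,\Pi_k$ on $\CC^2$ such that
\[
f(\zeta)=\alpha^*(I-\Pi_1+\zeta\Pi_1)\cdots(I-\Pi_k+\zeta\Pi_k)\beta .
\]
\end{lemma}
\begin{proof}
By the Fej\'er-Riesz theorem, $1-|f|^2=|\tilde f|^2$ on the circle for a polynomial
$\tilde f$ of degree at most $k$. So
$V(\zeta)=(f(\zeta),\tilde f(\zeta))^{\top}=\sum_{j\leq k}V_j\zeta^j$ is a unit vector
on the circle. If $k\geq1$, the coefficient of $\zeta^k$ in $|V(\zeta)|^2$ is
$V_0^*V_k$, which must vanish. Let $\Pi_1$ project onto the span of $V_k$. Then
$\Pi_1V_0=0$ and $(I-\Pi_1)V_k=0$, so $(I-\Pi_1+\zeta^{-1}\Pi_1)V(\zeta)$ is a
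polynomial of degree at most $k-1$. It is again a unit vector on the circle. After
$k$ such steps a constant unit vector $\beta$ remains. Take $\alpha=(1,0)^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:char}, there are $t>0$ and reals $w_0,\ldots,w_k$ with
\[
\sum_{j,j'}w_jw_{j'}e^{-tG(|j-j'|)}=-\delta<0 .
\]
Let $q(\zeta)=\sum_{j,j'}w_jw_{j'}\zeta^{|j-j'|}$, and let $M$ be the maximum of $|q|$
on the circle. There $\operatorname{Re}q=|\sum_jw_j\zeta^j|^2\geq0$, so
$|1-\eta q|^2\leq1+\eta^2M^2$ for every $\eta>0$. The real polynomial
\[
f(\zeta)=\sum_zf_z\zeta^z=\frac{1-\eta q(\zeta)}{\sqrt{1+\eta^2M^2}}
\]
is thus bounded by $1$ on the circle. For small $\eta$ it satisfies
\[
\sum_zf_ze^{-tG(z)}=\frac{1+\eta\delta}{\sqrt{1+\eta^2M^2}}>1 .
\]
Apply Lemma~\ref{lem:qsp} to $f$. Let $\mathcal{A}=\{0,1\}$, meaning no increment or
one increment, and put $E_i(0)=I-\Pi_i$, $E_i(1)=\Pi_i$, and $U_i=I$. Comparing
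coefficients gives $\sum_{|a|=z}W(a)=f_z$. So $W$ is a witness, and
Lemma~\ref{lem:witness} applies.
\end{proof}

\subsection{Labeled Streams}\label{sec:labeled}

In a labeled stream, many blocks may deliver the same label. This permits more
witnesses. Ours is modeled on the interaction-free measurement of Kwiat et
al.~\cite{KWHZK}.

\begin{proof}[Proof of Theorem~\ref{thm:labeled}]
Suppose $G$ is a Laplace exponent. Run the \MinSampler{} of~\cite{PW}, indexing the
exponential variable of an update by its pair $(v,j)$ instead of its time. A repeated
pair then has the same hash value as before, so it does not affect the minimum. As
in~\cite[Remark~1]{PWsoda}, it suffices to store the minimizing pair and to recompute
its hash value from the oracle.

Now suppose $G$ is not a Laplace exponent. By Lemma~\ref{lem:laplace},
$(-1)^{j-1}\Delta^jG(z)<0$ for some $j\geq1$ and $z\geq0$. Let $b=z+j$, and for
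$U\subseteq[b]$ define
\[
\mu_t(U)=\sum_{U\subseteq T\subseteq[b]}(-1)^{|T\setminus U|}e^{-tG(|T|)}.
\]
M\"obius inversion gives $e^{-tG(|T|)}=\sum_{U\supseteq T}\mu_t(U)$. In particular
$\sum_U\mu_t(U)=1$. Fix a set $U_0$ of size $z$. Then
$\mu_t(U_0)=t(-1)^{j-1}\Delta^jG(z)+O(t^2)$, so we may fix $t_0>0$ with
$\mu_{t_0}(U_0)<0$.

The pieces are the sets of labels $T\subseteq[b]$. We work in $(\R^2)^{\otimes b}$,
with one factor for each label and standard basis $(e_T)_{T\subseteq[b]}$. Let $E(T)$
project onto $e_T$. Let $\rho$ rotate every factor through the angle $\pi/(2k)$, from
``absent'' towards ``present.'' Define
\begin{align*}
\psi(T_1,\ldots,T_k)&=E(T_k)\rho\cdots E(T_1)\rho\,e_\emptyset,\\
W(T_1,\ldots,T_k,T_k',\ldots,T_1')
&=\psi(T_1,\ldots,T_k)^*\,\bigl(I-2E(U_0)\bigr)\,\psi(T_1',\ldots,T_k').
\end{align*}
Then $W$ is real and sequential, with $2k$ pieces.

Sum $\psi$ over all $T_1,\ldots,T_k\subseteq U$. This replaces each $E(T_i)$ by the
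operator that is the identity on factors in $U$ and projects every other factor onto
``absent.'' A factor in $U$ turns through a right angle in total. Every other factor
stays at ``absent'' and is multiplied by $\kappa=\cos^k(\pi/(2k))$. The sum is
therefore $\kappa^{b-|U|}e_U$, and
\begin{align*}
\Phi(t_0)&=\sum_U\mu_{t_0}(U)\sum_{\text{all }T_i,T_i'\subseteq U}
W(T_1,\ldots,T_1') &\text{(M\"obius inversion)}\\
&=\sum_U\mu_{t_0}(U)\,\kappa^{2(b-|U|)}\,\bigl(1-2\cdot\ind{U=U_0}\bigr).
\end{align*}
As $k\to\infty$ we have $\kappa\to1$, so $\Phi(t_0)\to1-2\mu_{t_0}(U_0)>1$. Hence $W$
is a witness for some constant $k$, and Lemma~\ref{lem:witness} applies.
\end{proof}

\subsection{Very Small Weights}

A characteristic exponent can still be hard if it nearly vanishes somewhere, because
increments can then imitate deletions. The following adapts the reduction from
\textsc{Equality} in~\cite{JWZ}.

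\begin{lemma}\label{lem:small}
Let $G$ be a characteristic exponent, and let $z\geq2$ and $1\leq\ell\leq n/z$ be
integers with $G(z)\leq2^{-5\ell}$. Every exact $G$-sampler has $2pS\geq\ell-1$.
\end{lemma}
\begin{proof}
For $a,b\in\{0,1\}^\ell$, let one block add $a$ and a second block add $(z-1)b$.
A key $v$ with $a_v=b_v$ has weight at most $2^{-5\ell}$. A key with $a_v\neq b_v$
has weight at least $1/4$, by~\eqref{eq:growth}. So if $a\neq b$, the sampler returns
a key where they differ, except with probability $4\ell\,2^{-5\ell}<4^{-\ell}$. Fix an
oracle for which it does so on all pairs $a\neq b$.

Record the states at the ends of blocks. If $(a,a)$ and $(b,b)$ share a record and
$a\neq b$, then $(a,b)$ has that record too, so $a$ and $b$ differ at its output key.
Each record thus belongs to at most two of the inputs $(a,a)$, and
$2\cdot2^{2pS}\geq2^\ell$.
\end{proof}

\section{The \Descent{} Sampler}\label{sec:descent}

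In this section $G$ and $N$ are as in Theorem~\ref{thm:main}(ii), so
$1/N\leq G(z)\leq N^2$ for $z\in[n]$. We assume the stream is non-empty and write
$v_0$ for its first key.

\subsection{Cancelling a Small Error}

The error of a sampler can be removed if it has an unbiased estimator that is
\emph{always} small.

\begin{lemma}[cancellation]\label{lem:cancel}
Suppose a sampler always returns a key that occurs in the stream, and returns $v$
with probability $Q_v$. Suppose that for each $v$ a one-pass algorithm outputs $Z_v$
with
\[
\E Z_v=P_v-Q_v,\qquad|Z_v|\leq N^{-5}.
\]
If these algorithms use $S$ bits each, then there is an exact sampler with
$O(S+\log n)$ bits and the same number of passes as the given sampler.
\end{lemma}
\begin{proof}
Draw $v,v'\in[n]$ uniformly and independently, and count $\x(v)$ and $\x(v')$. Run the
given sampler and the estimator $Z_v$ with independent randomness. Put
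$\eta=1/(2N^2)$ and
\[
q=\eta\,G(\x(v))+\ind{\x(v)>0}\cdot n\bigl(1-\eta\,G(\x(v'))\bigr)Z_v .
\]
If $\x(v)=0$ then $q=0$. Otherwise the first term lies in $[1/(2N^3),1/2]$ and the
second has absolute value at most $N^{-4}$. So $q\in[0,1]$. With probability $q$ we
\emph{switch} and return $v$. Otherwise we return the output of the given sampler.

Let $\beta=\eta\,G(\x)/n$. For each key $w$,
\[
\pr(\text{switch and }v=w)=\beta P_w+(1-\beta)(P_w-Q_w)=P_w-(1-\beta)Q_w .
\]
This also holds when $\x(w)=0$, since then $P_w=Q_w=0$. Summing over $w$ shows that
we switch with probability $\beta$. So $w$ is returned without a switch with
probability $(1-\beta)Q_w$, and in total with probability $P_w$.
\end{proof}

\subsection{The Fourier Norm of $1/G(\x)$}

Let $K=2N^{22}$ and $\mathcal{X}=\{0,\ldots,n\}^n\setminus\{0\}$. For
$h:\mathcal{X}\to\CC$, define
\[
\norm{h}=\min\Bigl\{\sum_{\xi\in\Z_K^n}|c_\xi|\;:\;
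h(\x)=\sum_{\xi\in\Z_K^n}c_\xi\,e^{2\pi i\langle\xi,\x\rangle/K}
\text{ for all }\x\in\mathcal{X}\Bigr\}.
\]
This norm is submultiplicative and dominates $\max|h|$. Since $K>n$, each indicator
$\ind{\x(v)=z}$ has norm at most $1$. So a function of one coordinate satisfies
\begin{equation}\label{eq:onecoord}
\norm{h(\x(v))}\leq\sum_{z=0}^n|h(z)| .
\end{equation}

\begin{lemma}\label{lem:estimator}
Every real function $h$ on $\mathcal{X}$ has a one-pass unbiased estimator that uses
$O(\log N)$ bits and has absolute value at most $\norm{h}$.
\end{lemma}
\begin{proof}
Let the oracle choose $\xi$ with probability $|c_\xi|/\norm{h}$. Maintain
$\langle\xi,\x\rangle\bmod K$, and output the real part of
$\norm{h}\,(c_\xi/|c_\xi|)\,e^{2\pi i\langle\xi,\x\rangle/K}$.
\end{proof}

We now replace the \Levy{} process by a compound Poisson process on $\Z_K$. In
Lemma~\ref{lem:char}(c), round each $\theta$ up to a positive multiple of $2\pi/K$,
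and call the resulting function $\tilde G$. By~\eqref{eq:fejer}, for $z\in[n]$,
\begin{equation}\label{eq:round}
|G(z)-\tilde G(z)|\leq2\pi n^3/K\leq N^{-18},\qquad
1/(2N)\leq\tilde G(z)\leq N^2 .
\end{equation}
The \Levy{} measure of $\tilde G$ has mass at most $1/(1-\cos(2\pi/K))\leq K^2$. Set
$\lambda=K^2$. After symmetrizing this measure and adding mass at zero, we have
\[
\tilde G(z)=\lambda\cdot\E\bigl(1-\cos(2\pi\xi z/K)\bigr)
\]
for a symmetric random \emph{jump} $\xi\in\Z_K$. Define
\[
\varphi(\x)=1-\frac{\tilde G(\x)}{n\lambda},\qquad
\tilde P_v(\x)=\frac{\tilde G(\x(v))}{\tilde G(\x)},\qquad
\kappa=\frac1{2N\lambda}.
\]
The following is a quantitative form of Wiener's $1/f$ lemma for these functions.

\begin{lemma}\label{lem:wiener}
For all integers $T\geq0$ and keys $v$,
\[
\norm{\varphi^T}\leq n^2(1-\kappa/n)^T,\qquad
\norm{P_v}\leq4N^6,\qquad
\norm{P_v-\tilde P_v}\leq N^{-6}.
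\]
\end{lemma}
\begin{proof}
Let $\varphi_v(\x)=1-\tilde G(\x(v))/\lambda=\E e^{2\pi i\xi\x(v)/K}$ and
$\delta_v(\x)=\ind{\x(v)=0}$. Both have norm at most $1$. They agree when $\x(v)=0$,
and otherwise $0\leq\varphi_v\leq1-\kappa$. Since $\varphi$ is the average of the
$\varphi_v$, we have $\varphi^T=\E\prod_v\varphi_v^{T_v}$, where $T_v$ counts the
occurrences of $v$ among $T$ uniform draws from $[n]$. Therefore
\begin{align*}
\norm{\varphi^T}
&\leq\E\Bigl\|\prod_v\varphi_v^{T_v}-\prod_v\delta_v\Bigr\|
 &\text{($\textstyle\prod_v\delta_v=0$ on $\mathcal{X}$)}\\
&\leq\E\sum_v\norm{\varphi_v^{T_v}-\delta_v}&\text{(telescoping)}\\
&\leq\sum_vn\,\E(1-\kappa)^{T_v}=n^2(1-\kappa/n)^T.&\text{(by \eqref{eq:onecoord})}
\end{align*}
Summing the series $1/\tilde G(\x)=(n\lambda)^{-1}\sum_{T\geq0}\varphi^T$ gives
$\norm{1/\tilde G(\x)}\leq n^2/(\lambda\kappa)\leq2N^3$.

By~\eqref{eq:onecoord} and~\eqref{eq:round}, we have $\norm{G(\x(v))}\leq N^3$,
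$\norm{G(\x(v))-\tilde G(\x(v))}\leq N^{-17}$, and
$\norm{G(\x)-\tilde G(\x)}\leq N^{-16}$. Thus $h=1-G(\x)/\tilde G(\x)$ has norm at
most $1/2$, and $1/G(\x)=\sum_{j\geq0}h^j/\tilde G(\x)$ has norm at most $4N^3$. This
gives $\norm{P_v}\leq4N^6$. It also gives
$\norm{1/G(\x)-1/\tilde G(\x)}\leq4N^3\cdot2N^3\cdot N^{-16}=8N^{-10}$, so
\[
\norm{P_v-\tilde P_v}\leq N^3\cdot8N^{-10}+N^{-17}\cdot2N^3\leq N^{-6}.\qedhere
\]
\end{proof}

\subsection{Searching for a Jump}

We need a sampler whose error is small in Fourier norm. A small probability of
error would not be enough. Fix a power of two $T=\poly(N)$ with
$\norm{\varphi^T}\leq1/2$, as Lemma~\ref{lem:wiener} allows.

\begin{definition}[\Descent]
Take a complete binary tree with $T$ leaves. The oracle independently gives each
leaf $j$ a \emph{mark} $(v_j,\xi_j)$, consisting of a uniform key and an independent
jump. For a node $w$, let
\[
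\theta_w=\frac{2\pi}{K}\sum_{j\text{ below }w}\xi_j\,\x(v_j),\qquad
s_w=\sin^2(\theta_w/2).
\]
Enter the root with probability $s_{\mathrm{root}}$, and otherwise fail. From a node
with children $a$ and $b$, move to $a$ with probability
\[
\frac{s_a(1-s_b)}{s_a(1-s_b)+s_b(1-s_a)},
\]
and otherwise move to $b$. (Read $0/0$ as $1/2$.) At a leaf $j$, return $v_j$.
\end{definition}

Each $s_w$ is determined by one counter modulo $K$. So each step takes one pass and
$O(\log N)$ bits.

\begin{lemma}\label{lem:descent}
\Descent{} fails with probability $(1+\varphi(\x)^T)/2$. Conditioned on success, it
returns $v$ with probability $\tilde P_v(\x)$.
\end{lemma}
\begin{proof}
The leaves are independent and each has $\E e^{i\theta_j}=\varphi(\x)$. Hence
$\E s_{\mathrm{root}}=(1-\varphi(\x)^T)/2$.

We claim that for each node $w$ of depth $d$,
\[
\pr(\text{reach }w\mid\text{the marks below }w)=C_d\,s_w,
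\]
where $C_d$ depends only on $d$ and $\x$. This holds at the root with $C_0=1$.
Suppose it holds at $w$, whose children are $a$ and $b$. Negating all jumps below $b$
preserves their joint law with the other marks. It also preserves $s_a$, $s_b$, and
the probability of moving to $a$. The average of $s_w$ before and after this change is
\[
\frac12\Bigl(\sin^2\frac{\theta_a+\theta_b}2+\sin^2\frac{\theta_a-\theta_b}2\Bigr)
=s_a(1-s_b)+s_b(1-s_a).
\]
So the average of the two conditional probabilities of reaching $a$ is
$C_d\,s_a(1-s_b)$. Averaging over the marks below $b$ proves the claim at $a$, with
$C_{d+1}=C_d\,\E(1-s_b)$. The argument for $b$ is the same.

It follows that the probability of returning $v$ is proportional to
$\E(s_j\ind{v_j=v})=\tilde G(\x(v))/(2n\lambda)$, where $j$ is any leaf.
\end{proof}

\begin{proof}[Proof of the rest of Theorem~\ref{thm:main}]
Try up to $r$ independent trees, and descend the first one whose root is entered. If
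there is none, return $v_0$. This takes at most $r+\log_2T$ passes. Let
$h=(1+\varphi^T)/2$, so that $\norm{h}\leq3/4$. By Lemma~\ref{lem:descent}, the output
law $Q$ is supported on the keys in the stream and satisfies
\[
P_v-Q_v=(P_v-\tilde P_v)+h^r\bigl(\tilde P_v-\ind{v=v_0}\bigr).
\]
The first update tells us whether $v=v_0$. In either case the right side is a function
of $\x$ whose norm is at most $N^{-6}+(3/4)^r(4N^6+2)$, by Lemma~\ref{lem:wiener}.
This is at most $N^{-5}$ for some $r=O(\log N)$. Lemmas~\ref{lem:estimator}
and~\ref{lem:cancel} now prove (ii).

The ``if'' direction of the final statement is (ii) with $N=2^{\polylog(n)}$.
Conversely, suppose $pS\leq\polylog(n)$. Then $G$ is a characteristic exponent by (i).
It has no zero $z\geq2$, by Lemma~\ref{lem:small} with $\ell=\lfloor n/z\rfloor$. The
same lemma with $n=z^2$ gives
$\min\{z,\lfloor\frac15\log_2(1/G(z))\rfloor\}\leq\polylog(z)$. Hence
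$G(z)\geq2^{-\polylog(z)}$.
\end{proof}

\section{Exact Sampling in One Pass}\label{sec:onepass}

In one pass we use rejection sampling. If every trial accepts with a probability that
is bounded below \emph{for every value of the oracle}, then the chance that all trials
reject has an estimator that is always small. The main task is to arrange this lower
bound.

Let $G$ be as in Theorem~\ref{thm:onepass}(i). If $R>n$ we can store the whole stream,
so assume $R\leq n$. By~\eqref{eq:concave}, $G\geq1/R$ on $[n]$, so
Section~\ref{sec:descent} applies with $N=\max\{n,10\}$. For $z\in[n]$ define
\[
B(z)=\min_{z'\in[n]}\max\{1,z/z'\}\,G(z').
\]
Then $B\leq G\leq RB$, the function $B$ is non-decreasing, and $B(z)/z$ is
non-increasing.

A \emph{scale} is a power of two $c\in[n]$, including $c=1$. Let $J$ be the number of
scales, let $c_*$ be the largest, and put $a_c=B(c)/c$. For a function $h$ on
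$\{0,\ldots,n\}$ and $y\in[n]$, write
\[
\nabla h(y)=h(y)-h(y-1),\qquad D_ch(y)=\nabla h(y)+h(y-1)/c .
\]
If $h(0)=0$, then a telescoping sum gives (with $0^0=1$)
\begin{equation}\label{eq:hold}
h(z)=\sum_{y=1}^z(1-1/c)^{z-y}\,D_ch(y).
\end{equation}
This is the identity behind unbiased estimation from sample-and-hold
counters~\cite{GM,CDKLT}.

\subsection{A Positive Decomposition}

\begin{lemma}\label{lem:decomp}
Let $L=11RJ$ and $\Lambda=4L^2J$. On $\{0,\ldots,n\}$ we can write $G=\sum_cg_c$,
where $g_c(0)=0$ and
\[
\frac{a_c}{2J}\leq D_cg_c(y)\leq5\Lambda a_c\qquad
\text{for every scale $c$ and every }y\in[n].
\]
\end{lemma}
\begin{proof}
\emph{Splitting the \Levy{} measure.} Partition $[0,\pi]$ into
$\Theta_c=(\pi/(2c),\pi/c]$ for $c<c_*$ and $\Theta_{c_*}=[0,\pi/c_*]$. Let
$G_c(z)=\int_{\Theta_c}F_z\,d\sigma$. On $\Theta_c$ we have $F_c\geq4c^2/\pi^2$, so
\[
\sigma(\Theta_c)\leq\frac{\pi^2G(c)}{4c^2}\leq\frac{5RB(c)}{2c^2}.
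\]
On $\Theta_c$ we also have $\sqrt{F_z(\theta)}\leq\min\{z,\pi/\theta\}\leq2c$ for
$z\leq n$. By~\eqref{eq:fejer}, $|F_z-F_{z-1}|\leq4c$ there. Hence
\[
0\leq G_c\leq10R\,B(c),\qquad|\nabla G_c|\leq10R\,a_c .
\]

\emph{Reserving a margin.} Let $b_c(z)=B(c)(1-(1-1/c)^z)$. Then $D_cb_c=a_c$ and
$0\leq\nabla b_c\leq a_c$. For $z\geq1$ we have
$b_c(z)\leq B(c)\min\{1,z/c\}\leq B(z)\leq G(z)$. Define
\[
f_c=G_c-b_c/J,\qquad V_c=\sum_{c'\geq c}f_{c'},\qquad M_c=\sum_{c'<c}B(c'),
\]
where the sums run over scales. We also use $V_c$ and $M_c$ for $c=2c_*$, where
$V_c=0$. We have $V_1\geq0$ and $|f_c|\leq LB(c)$. Since $a_c$ is non-increasing in
$c$, both $|\nabla f_c|$ and $|\nabla V_c|$ are at most $La_c$.

\emph{Filling the finest scales first.} Choose $s$ uniformly from
$[\Lambda,2\Lambda]$, and let
\[
h_c=(V_c-sM_c)_+,\qquad u_c=h_c-h_{2c}.
\]
Then $u_c(0)=0$ and $\sum_cu_c=V_1$. The arguments of the positive parts in $h_c$ and
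$h_{2c}$ differ by $f_c+sB(c)$, which lies in $[LB(c),3\Lambda B(c)]$. Since
$x_+-x'_+=\min\{x_+,x-x'\}$ for reals $x\geq x'$,
\[
u_c=\min\{h_c,\;f_c+sB(c)\}.
\]
Thus $0\leq u_c\leq3\Lambda B(c)$ and $|\nabla u_c|\leq La_c$. It follows that
$-La_c\leq D_cu_c\leq4\Lambda a_c$.

Fix $c$ and $y$. If $c=1$ or $u_c(y-1)=0$, then $D_cu_c(y)=u_c(y)\geq0$. If
$u_c(y-1)\geq LB(c)$, then $D_cu_c(y)\geq-La_c+La_c=0$. So a negative value requires
$c\geq2$ and
\[
0<V_c(y-1)-sM_c<LB(c).
\]
As $M_c\geq B(c/2)\geq B(c)/2$, this has probability at most $2L/\Lambda$. Therefore
\[
\E_sD_cu_c(y)\geq-\frac{2L^2}{\Lambda}\,a_c=-\frac{a_c}{2J}.
\]
The functions $g_c=\E_su_c+b_c/J$ have the required properties.
\end{proof}

\subsection{The Sampler}

A trial is a \MinSampler{} for a compound Poisson subordinator, with a counter
attached to the winning key.

\begin{lemma}\label{lem:trial}
Let $R'=10\Lambda J=O(R^2\log^4n)$. One pass and $O(\log n)$ bits suffice to produce a
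key $v$ in the stream and a number $Y\in[1/R',1]$ such that $\E(Y\ind{v=w})$ is
proportional to $G(\x(w))$ as $w$ varies.
\end{lemma}
\begin{proof}
For each key $v$ and scale $c$, the oracle supplies an independent Poisson process of
points in $\R_+$ with rate $B(c)$. Each point carries an independent coin for each
stream position, which shows heads with probability $1/c$. An update to $v$
\emph{triggers} the points of $v$ whose coin for that position shows heads.

We follow the smallest point triggered so far. We store its key $v$, the position at
which it was first triggered, and the number $y$ of updates to $v$ from that position
on, inclusive. We also store the current position. The point and its scale $c$ can be
recomputed from the oracle, so this takes $O(\log n)$ bits.

The points of $(v,c)$ that are first triggered by the $i$th update to $v$ form a
Poisson process of rate $a_c(1-1/c)^{i-1}$. These processes are independent. So the
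final triple is $(v,c,y)$ with probability proportional to $a_c(1-1/c)^{\x(v)-y}$,
for $1\leq y\leq\x(v)$. Output
\[
Y=\frac{D_cg_c(y)}{5\Lambda a_c}.
\]
Lemma~\ref{lem:decomp} gives $Y\in[1/R',1]$. By~\eqref{eq:hold}, $\E(Y\ind{v=w})$ is
proportional to $\sum_cg_c(\x(w))=G(\x(w))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onepass}(i)]
Run $r$ independent trials in parallel, and accept each with probability equal to its
value of $Y$. Return the first accepted key, or $v_0$ if there is none. The output law
$Q$ satisfies
\[
P_v-Q_v=(1-\E Y)^r\bigl(P_v-\ind{v=v_0}\bigr).
\]
Estimate the first factor by $\prod_{i\leq r}(1-Y_i')$, using $r$ further trials.
Estimate the second independently by Lemma~\ref{lem:estimator}. The product is
unbiased, and by Lemma~\ref{lem:wiener} its absolute value is at most
$(1-1/R')^r(4N^6+1)$. This is at most $N^{-5}$ for some $r=O(R'\log n)$.
Lemma~\ref{lem:cancel} gives an exact sampler with $O(r\log n)=O(R^2\log^6n)$ bits.
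\end{proof}

\subsection{Weights That Drop}

An exact sampler can never name an absent key. In one pass, this limits how far $G$
can decrease.

\begin{lemma}\label{lem:drop}
Let $1\leq z'<z$ and $1\leq k\leq n/z$ be integers with $G(z')>0$ and
$G(z')\geq kG(z)$. Every one-pass exact $G$-sampler has $S\geq k/4-2$.
\end{lemma}
\begin{proof}
For a $k$-set $A\subseteq[n]$ and $u\in A$, let one block add $z'$ to each key of $A$,
and let a second block add $z-z'$ to each key of $A\setminus\{u\}$. The sampler
returns $u$ with probability at least $1/2$. Fix an oracle for which it does so on at
least half of the pairs $(A,u)$, and for which it never returns an absent key when
$G(\x)>0$. The second condition holds almost surely, as there are finitely many
streams. Call the pairs on which $u$ is returned \emph{good}. At least a third of the
sets $A$ belong to $k/4$ or more good pairs.

Suppose $(A,u)$ is good, and the $k$-set $A'$ gives the same state as $A$ after the
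first block. Follow the first block of $A'$ by the second block of $(A,u)$. Some key
has count $z'$, so $G(\x)>0$. The output is $u$, so $u\in A'$.

Hence, for at least a third of the sets $A$, all sets giving the same state as $A$
share $k/4$ or more keys. A fixed set of that size lies in at most a
$(k/n)^{k/4}\leq2^{-k/4}$ fraction of the $k$-sets. So $2^S\cdot2^{-k/4}\geq1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onepass}(ii)]
The two growth conditions give~\eqref{eq:concave} with $R=\polylog(n)$, so part (i)
proves sufficiency. Conversely, suppose there is a one-pass exact sampler with
$\polylog(n)$ bits. By Theorem~\ref{thm:main}, $G$ is a characteristic exponent and is
positive on the positive integers. Lemma~\ref{lem:drop} with $n=z^2$ gives
$\min\{z,\lfloor G(z')/G(z)\rfloor\}\leq\polylog(z)$ for all $z'<z$. This is the
required bound.
\end{proof}

\subsection{A Counterexample with $O(\log n)$ Bits}\label{sec:counter}

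\begin{proof}[Proof of Theorem~\ref{thm:counter}]
The increments of $G$ alternate between $9/8$ and $7/8$. So $G$ is not concave, and is
not a Laplace exponent. Let $m\geq1$ be the length of the stream and $m_1$ the number
of keys with odd count. Then $G(\x)=m+m_1/8$.

We first build an estimator $Z$ with $\E Z=m/G(\x)$ and $|Z|\leq4$. For $t>0$, let the
oracle select each key independently with probability $(1-e^{-t/8})/2$. Let $\chi_t$
be $1$ or $-1$ according to whether the total count of the selected keys is even or
odd. This takes one bit, and $\E\chi_t=e^{-tm_1/8}$. Hence
\[
\frac{m}{G(\x)}=\int_0^\infty me^{-mt}\,\E\chi_t\,dt .
\]
Let $d=\lceil\log_2n\rceil$. Split $[0,\infty)$ into $[0,2^{-d})$, the intervals
$[2^{-j},2^{1-j})$ for $1\leq j\leq d$, and $[1,\infty)$. In each interval $I$ the
oracle draws a time $t_I$ with density $f_I$. This density is uniform on the bounded
intervals and is $e^{1-t}$ on the last. We store $m$ and the $d+2$ bits $\chi_{t_I}$,
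and set
\[
Z=\sum_I\frac{me^{-mt_I}}{f_I(t_I)}\,\chi_{t_I}.
\]
Then $\E Z=m/G(\x)$. In absolute value, the first interval contributes at most
$m2^{-d}\leq1$ and the last at most $me^{-m}\leq1$. The others contribute at most
$\sum_jm2^{-j}e^{-m2^{-j}}\leq2$, because $ye^{-y}\leq2\int_{y/2}^ye^{-s}\,ds$. So
$|Z|\leq4$.

Next, choose a uniform stream position by reservoir sampling. Let $v$ be its key and
$y$ the number of occurrences of $v$ from that position on. Following~\cite{AMS}, set
$Y=G(y)-G(y-1)$, so that $\E(Y\ind{v=w})=G(\x(w))/m$. Let $(v',Y')$ be an independent
copy. Since $|Y-Y'|\leq1/4$, we may return $v$ with probability $(1+(Y-Y')Z)/2$ and
$v'$ otherwise. By symmetry and independence, $w$ is returned with probability
\[
\E\bigl[\ind{v=w}\bigl(1+(Y-Y')Z\bigr)\bigr]
=\frac{\x(w)}m+\Bigl(\frac{G(\x(w))}m-\frac{\x(w)\,G(\x)}{m^2}\Bigr)\frac m{G(\x)}
=P_w(\x).\qedhere
\]
\end{proof}

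\section{Conclusion}\label{sec:conclusion}

Each of the two \LK{} representations marks the boundary of exact sampling in a
streaming model. Laplace exponents are precisely the functions that can be sampled
from labeled streams in sublinear space. Apart from functions that nearly vanish,
characteristic exponents are precisely those that can be sampled from incremental
streams with polylogarithmic space and passes. In both models every function outside
the class of exponents has $pS=\Omega(n)$.

\subsection{Open Problems}

Our one-pass classification covers only functions of at most linear growth, up to
polylogarithmic factors. The simplest case it leaves open is the following.

\begin{problem}
Is there a one-pass exact sampler for $G(z)=z^2$ that never fails and uses
$\polylog(n)$ bits in the worst case?
\end{problem}

Our witnesses for incremental streams come from factoring a polynomial in one variable.
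Keys with several counters would call for a multivariate substitute.

\begin{problem}
For $d\geq2$, which functions $G:\N^d\to\R_+$ have exact samplers with
polylogarithmic space and passes?
\end{problem}

\end{document}
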